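# The price of an *and*-job: approximation thresholds for unit-time jobs with generalized precedence constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unit-time jobs on $m\ge 2$ identical machines, where each job waits until a monotone Boolean formula over the completed jobs becomes true. If all formulas are disjunctions, the makespan and the sum of completion times can be minimized in polynomial time. Büsing, Draeger and Mathwieser showed that one conjunction makes both problems NP-hard. We determine how much accuracy is lost with each formula that is not a disjunction.

If there are at most $k$ such formulas, one polynomial-time algorithm achieves the ratio $2-1/m$ for the makespan and
$$\rho(m,k)=1+\frac{k(m-1)}{km+m-1}$$
for the sum of completion times. For all fixed $m\ge2$ and $k\ge1$, improving either ratio by a constant is NP-hard. Unless FPT = W[1], no constant ratio below $2-1/m$ is possible in FPT time when the parameter is the number of disjunctions, even if all other formulas are conjunctions.

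Finally, we fix $m$ and a finite set of admissible constraint types, and we allow cycles in the precedence graph. Then each objective is either solvable in polynomial time or NP-hard to approximate within any constant below $2-1/m$. For $m\ge3$, the polynomial case uses a recent algorithm of Jansen.

## 1 Introduction

A job with an *and*-constraint waits for all of its predecessors, and a job with an *or*-constraint waits for one of them. For unit-time jobs on a fixed number of machines, each type is tractable in isolation. Johannes [14] minimizes both the makespan and the sum of completion times under *or*-constraints in polynomial time; see also Happach [10]. Under *and*-constraints, the two-machine case is classical (Coffman and Graham [3]). Recent preprints minimize the makespan in polynomial time on three machines [17] and on any fixed number of machines (Jansen [12]).

Büsing, Draeger and Mathwieser [2] allow every job to carry an arbitrary monotone formula. They show that the two basic types become hard in combination: on two machines, a single *and*-job among *or*-jobs makes both objectives NP-hard. Their reduction only has to separate a schedule without idle time from one with some idle time. It leaves open whether a few *and*-jobs do any substantial harm. We therefore ask:

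> *What is the best polynomial-time approximation ratio on $m$ machines if only $k$ jobs have a constraint that is not a disjunction?*

For the makespan, Gillies and Liu [7] extended Graham's guarantee $2-1/m$ [8] to acyclic AND/OR networks. Erlebach, Kääb and Möhring [6] gave a 2-approximation that also allows cycles. They further proved strong inapproximability for *weighted* completion times on one machine, a setting in which our two objectives are trivial.

A matching lower bound is known when $m$ is part of the input. Svensson [18] proved hardness of the ratio $2-\varepsilon$ for classical constraints under a variant of the Unique Games Conjecture, and Jansen and Ohnesorge [13] recently obtained NP-hardness. These results say nothing about fixed $m$, where the classical unit-time problem is polynomial. For fixed $m$, we know of no earlier result that excludes an approximation scheme for either of our objectives.

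### Our Contribution

We answer the question for all $m\ge2$ and $k\ge0$, assuming P ≠ NP (Theorems 3 and 6). The table lists the thresholds. Each is attained by the same algorithm.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k$ unbounded |
|---|---|---|---|---|---|
| $C_{\max}$ | $1$ | $2-\frac1m$ | $2-\frac1m$ | $2-\frac1m$ | $2-\frac1m$ |
| $\sum_jC_j$ | $1$ | $\frac{3m-2}{2m-1}$ | $\frac{5m-3}{3m-1}$ | $\frac{7m-4}{4m-1}$ | $2-\frac1m$ |
| $\sum_jC_j$, $m=2$ | $1$ | $\frac43$ | $\frac75$ | $\frac{10}7$ | $\frac32$ |

For the makespan, the first *and*-job causes the entire loss. In particular, the guarantee of Gillies and Liu is best possible for every fixed $m\geq 2$. For the sum of completion times, every further *and*-job strictly raises the threshold $\rho(m,k)$.

Our reduction has two more applications. The authors of [2] ask whether few *or*-successors make the two-machine problem tractable. We show that, unless FPT = W[1], no FPT algorithm for this parameter even achieves the ratio $2-1/m-\varepsilon$ (Theorem 7).

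We also classify all finite sets of constraint types for fixed $m$, with cycles allowed in the precedence graph as in [2] (Theorem 9). Sets of disjunctions are polynomial, and so are sets of conjunctions, using [3, 12]. Every other set has threshold $2-1/m$ unless P = NP. An example is the single rule "wait for two out of three given jobs".

## 2 Preliminaries

### Problem Definition

We use the model of [2]. An instance has a set $J$ of $n$ unit-time jobs and $m\ge2$ machines. Each job $j$ has a constraint $\psi_j$. It is either trivial (always true) or a formula built with $\wedge$ and $\vee$ from variables $x_i$, $i\in J$. The precedence graph has an arc $(i,j)$ if $x_i$ occurs in $\psi_j$.

A schedule assigns a positive integer $C_j$ to each job, with at most $m$ jobs in each time slot. A slot with $m$ jobs is *full*. The constraint of $j$ *holds* if $\psi_j$ is true when exactly the jobs $i$ with $C_i<C_j$ are set to true. A schedule is feasible if all constraints hold, and we only consider instances that have a feasible schedule. The objective is $\gamma\in\{C_{\max},\sum_jC_j\}$. We write $C_{(r)}$ for the $r$-th smallest completion time and call $r$ a *rank*.

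A job with a nontrivial constraint is an *and-successor* if the constraint is not a disjunction of variables. It is an *or-successor* if the constraint is not a conjunction of variables. A job whose constraint is a single variable is thus counted as neither. We write *gen-prec* for arbitrary constraints, *and+or-prec* if each is a conjunction or a disjunction, and *prec* if each is a conjunction. In a *chain*, every job after the first waits for the previous job only.

Throughout, $\theta:=1-1/m$. For $k\ge1$ we then have
$$\rho(m,k)-1=\frac{\theta k}{k+\theta}=\Big(\frac1\theta+\frac1k\Big)^{-1}.$$

### Levels

As in [6, 7, 14], we start from the earliest-start schedule on infinitely many machines. Let $J_0=\emptyset$, and let $J_\ell$ consist of the jobs whose constraint is true when exactly the jobs of $J_{\ell-1}$ are set to true. These sets increase with $\ell$. By induction, a feasible schedule completes only jobs of $J_\ell$ by time $\ell$.

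The *level* of $j$ is the least $\ell$ with $j\in J_\ell$. If $D$ is the largest level, each of the levels $1,\dots,D$ contains a job. With $N_\ell:=|J_\ell|$, every feasible schedule $(C^*_j)$ satisfies
$$C^*_{(r)}\ \ge\ \ell+\Big\lceil\frac{r-N_\ell}{m}\Big\rceil\qquad\text{for }\ell\ge0\text{ and }N_\ell<r\le n.\tag{1}$$

A job of level $\ell\ge2$ that is not an *and*-successor has a predecessor of level $\ell-1$. We fix one and call it the job's *parent*. Completing the parent makes the job available.

### List Scheduling on Outforests

In an outforest, each job other than a root waits for its parent only. Roots have *depth* 1. The *height* of a job is the number of jobs on a longest path starting at it. *Hu's rule* [11] fills each slot with as many available jobs as possible and prefers those of greatest height. The next lemma is a form of its known optimality on outforests; see also Brucker, Hurink and Knust [1]. We include a proof.

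**Lemma 1.** *Apply Hu's rule to an outforest. If slot $t$ is not full, then the jobs completed by time $t$ are exactly those of depth at most $t$.*

*Proof.* A job completed by time $t$ has depth at most $t$. Suppose that some job $j$ of depth at most $t$ has $C_j>t$, and let $P$ be the path from its root to $j$. Fewer than $t$ jobs of $P$ are completed by time $t$, so there is a last slot $s\le t$ without a job of $P$.

The first unfinished job $a$ of $P$ is available in slot $s$. Hence slot $s$ is full and $s<t$. Each of the slots $s+1,\dots,t$ contains a job of $P$, and $j$ comes later still. So $a$ has height at least $t-s+1$.

Since $a$ was passed over, the $m$ jobs in slot $s$ also have height at least $t-s+1$. None is an ancestor of another, so they start $m$ disjoint paths of $t-s+1$ jobs each. None of these paths is finished before slot $t$, so each offers an available job in slot $t$. Thus slot $t$ is full, a contradiction. ∎

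## 3 Parameterization by the number of *and*-successors

We first present the algorithm and then a reduction that matches both of its guarantees.

The algorithm ALG-BLOCKS cuts the instance in front of every level that contains an *and*-successor. Let $c_1<\dots<c_q$ be the numbers $c\ge1$ for which level $c+1$ contains an *and*-successor. Set $c_0=0$ and $c_{q+1}=D$. For $0\le i\le q$, the *block* $B_i$ consists of the levels $c_i+1,\dots,c_{i+1}$.

We treat the jobs of level $c_i+1$ as roots. Every other job of $B_i$ has a parent in $B_i$. So $B_i$ is an outforest in which a job of level $\ell$ has depth $\ell-c_i$. The algorithm schedules $B_0,\dots,B_q$ one after another by Hu's rule, starting each block in a new slot. Pseudocode is given in Appendix A.

The schedule is feasible, because all of $J_{c_i}$ is complete when $B_i$ starts. It has no empty slot before its end. Let $c_i+\delta_i$ be the number of slots before $B_i$. Since $B_i$ needs at least $c_{i+1}-c_i$ slots, the *delays* $\delta_i$ are integers with
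$$0=\delta_0\le\delta_1\le\dots\le\delta_q.$$

The delay of a block bounds the loss at each of its ranks. A large delay also certifies many earlier full slots, which gives a second bound.

**Lemma 2.** *Let $(C_j)$ be the schedule of ALG-BLOCKS, let $(C_j^*)$ be any feasible schedule, and put $d_r:=C_{(r)}-C^*_{(r)}$. If $N_{c_i}<r\le N_{c_{i+1}}$, then*
$$d_r\le\delta_i\qquad\text{and}\qquad d_r\le\theta r-(m-1)\delta_i .$$

*Proof.* Number the slots of $B_i$ from 1, and let rank $r$ lie in its slot $t$. Let $s<t$ be the last earlier slot of $B_i$ that is not full, or $s=0$ if there is none. The block is unfinished after slot $s$. By Lemma 1, the jobs complete at that time are exactly those of $J_{c_i+s}$. The slots strictly between $s$ and $t$ are full, so
$$C_{(r)}=\delta_i+c_i+s+\Big\lceil\frac{r-N_{c_i+s}}m\Big\rceil\le\delta_i+C^*_{(r)}$$
by (1). This is the first bound.

For the second, consider any block $B_h$. By Lemma 1, a non-full slot numbered $c_{h+1}-c_h$ or higher finishes the block. So $B_h$ has at most $c_{h+1}-c_h$ non-full slots. Hence at least $\delta_i$ of the $c_i+\delta_i$ slots before $B_i$ are full.

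As no slot is empty, the first $C_{(r)}-1$ slots contain at least $C_{(r)}-1+(m-1)\delta_i$ jobs. They contain at most $r-1$ jobs, so $C_{(r)}\le r-(m-1)\delta_i$. Subtracting $C^*_{(r)}\ge r/m$ completes the proof. ∎

**Theorem 3.** *Consider an instance of $P|\textit{gen-prec},p_j=1|\gamma$ with at most $k$ and-successors. ALG-BLOCKS runs in polynomial time, also when $m$ and $k$ are part of the input. For every feasible schedule $(C_j^*)$, its output satisfies*

1. *$C_{(r)}\le(2-1/m)\,C^*_{(r)}$ for all $r$, and in particular $C_{\max}\le(2-1/m)\,C^*_{\max}$;*
2. *$\sum_jC_j\le\rho(m,k)\sum_jC^*_j$.*

*For $k=0$, it is optimal for both objectives.*

*Proof.* Levels, parents and heights can be computed in polynomial time. If $k=0$, there is only the block $B_0$, and Lemma 2 gives $d_r\le0$ for all $r$.

For the first claim, add $m-1$ times the first bound of Lemma 2 to the second. This gives $md_r\le\theta r$, and therefore $d_r\le\theta C^*_{(r)}$.

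For the second claim, let $H:=\max_rd_r$. We may assume $H\ge1$, so that $1\le q\le k$ and $H\le\delta_q$. Put $e_i:=\min\{\delta_i,H\}$, so that $0=e_0\le\dots\le e_q=H$.

For each $h\in\{1,\dots,H\}$ we count the ranks with $d_r\ge h$. Choose $i$ with $e_{i-1}<h\le e_i$. Then $\delta_{i-1}<h$, so by the first bound of Lemma 2 such a rank lies in $B_i$ or a later block. The second bound gives $h\le\theta r-(m-1)e_i$, that is,
$$r\ge h/\theta+me_i.$$
At least one such rank exists, so their number is at most $n+1-h/\theta-me_i$. Summing over $h$ yields
$$\sum_rd_r\le H(n+1)-\frac{H(H+1)}{2\theta}-m\sum_{i=1}^q(e_i-e_{i-1})e_i .$$
By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^q(e_i-e_{i-1})e_i=\frac{H^2}2+\frac12\sum_{i=1}^q(e_i-e_{i-1})^2\ge\frac{H^2}2\Big(1+\frac1k\Big).$$
We use $1/\theta\ge1$ and $1/\theta+m=m/\theta$, and then maximize over real $H$:
$$\sum_rd_r\le H\Big(n+\frac12\Big)-\frac m2\Big(\frac1\theta+\frac1k\Big)H^2\le\big(\rho(m,k)-1\big)\frac{(n+1/2)^2}{2m}.$$
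The claim follows, because
$$\sum_jC_j^*\ge\sum_{r=1}^n\Big\lceil\frac rm\Big\rceil\ge\frac{n(n+m)}{2m}\ge\frac{(n+1/2)^2}{2m}.\qquad ∎$$

We turn to the lower bound. Graham's tight example [8] rests on the difference between running a long job alongside the remaining work and running it afterwards. The reductions in [13, 18] exploit the same difference with many machines. We place a circuit in front of a long chain, so that it is hard to tell whether the chain can start early. This extends the gadget of [2], in which one *and*-job on a chain waits for a vertex cover.

**Definition 4.** A *lock* is a circuit of *and*- and *or*-gates of arbitrary positive fan-in, without constants or negations. It has a set $V$ of inputs, a set $G$ of gates and one output gate. A set $X\subseteq V$ *opens* the lock if the output is true when exactly the inputs in $X$ are true. The lock is *$\eta$-light* if some set of size at most $\eta|V|$ opens it. It is *$\eta$-heavy* if every set that opens it has size at least $(1-\eta)|V|$.

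Fix $m\ge2$, $k\ge1$, the objective $\gamma$ and a rational $\eta$ with $0<\eta\le1/(2m)$. Given a lock $K$, let $W$ be the least positive multiple of $m(m-1)$ for which
$$L:=\frac{|V|\,W}{m-1}\quad\text{satisfies}\quad \eta L\ge|G|+\frac1\eta .$$
The instance $I(K)$ consists of $k$ *stages*. Stage $i$ contains the following jobs.

- For every input there is an *input chain* of $W$ jobs. Its first job is unconstrained if $i=1$. Otherwise it waits for the last job of the spine of stage $i-1$.
- For every gate there is a job whose constraint is the conjunction or disjunction computed by that gate. Here an input is represented by the last job of its chain in stage $i$.
- There is a chain of $L$ jobs, the *spine*. Its first job waits for the output gate of stage $i$.

Let $\omega$ be the last job of the last spine. If $\gamma=\sum_jC_j$, we add $(m-1)L$ *tail jobs*, each with constraint $x_\omega$. Then $I(K)$ is an acyclic *and+or*-instance, and it can be built in polynomial time. We use the following notation.

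| $\gamma$ | $T$ | $U$ | $\alpha$ |
|---|---|---|---|
| $C_{\max}$ | $kL$ | $T$ | $2-1/m$ |
| $\sum_jC_j$ | $(k+\theta)L$ | $mT^2/2$ | $\rho(m,k)$ |

Part 2 of the next lemma covers slightly more than feasible schedules. This will be needed in Section 5.

**Lemma 5.**

1. *If $K$ is $\eta$-light, then $I(K)$ has a feasible schedule of makespan at most $(1+\eta m)T$.*
2. *If $K$ is $\eta$-heavy, then every schedule in which the constraints of all jobs $j$ with $C_j\le C_\omega$ hold has objective value at least $(1-\eta)\alpha U$.*

*Proof.* 1. Let $X$ open $K$ with $|X|\le\eta|V|$. Since $X\neq\emptyset$, we have $|V|\ge m$ and hence $W\le L$. We schedule the stages in order, each in three steps.

First, one machine processes the chains of $X$, followed by the gates that are true on $X$ in topological order. These include the output gate.

Second, one machine processes the spine in $L$ slots. The remaining input chains have at most $(m-1)L$ jobs. We place them on the other machines in the same slots by McNaughton's wrap-around rule [16]: allot positions chain after chain, filling one machine after another. As $W\le L$, each chain receives $W$ different slots, which it uses in chronological order.

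Third, we process the remaining gates in topological order.

A stage thus takes at most $\eta(m-1)L+L+|G|\le(1+\eta m)L$ slots. The tail jobs, if present, take $\theta L$ further slots, and this is an integer.

2. Call a job $j$ *early* if $C_j\le C_\omega$. Let $\tau_i$ be the completion time of the last job of spine $i$, and let $\tau_0=0$.

Suppose that the last job of spine $i$ is early, as it is for $i=k$. Then this spine is processed in order, after the output gate $o$ of stage $i$. Let $X$ be the set of inputs whose chain in stage $i$ has its last job before $o$. Every gate of the stage that completes by time $C_o$ is early. By induction along the circuit, each of these gates is true on $X$. So $X$ opens $K$, and $|X|\ge(1-\eta)|V|$.

Following the chains of $X$ backwards shows that all their jobs complete after $\tau_{i-1}$ and before $C_o$. In particular, the last job of spine $i-1$ is early if $i>1$, so the argument applies to every stage. Since $|V|W=m\theta L$, we obtain
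$$C_o\ge\tau_{i-1}+(1-\eta)\theta L,\qquad\tau_i\ge C_o+L,\qquad\text{and so}\qquad\tau_i\ge(1-\eta)\,i\,(1+\theta)L .$$
For $i=k$, this proves the claim for the makespan.

Now let $\gamma=\sum_jC_j$. Every job on an input chain of stage $i$ completes after $\tau_{i-1}$. For an early job this follows by going back along its chain, and any other job completes after $\tau_k\ge\tau_{i-1}$. Tail jobs cannot be early, so they complete after $\tau_k$.

Any $N$ jobs that complete after time $\tau$ have total completion time at least $N(\tau+N/(2m))$. The input chains and the spine of stage $i$ therefore contribute at least
$$m\theta L\Big(\tau_{i-1}+\frac{\theta L}2\Big)+L\Big(\tau_{i-1}+(1-\eta)\theta L+\frac L2\Big)\ge(1-\eta)\frac{mL^2}2\Big(2(i-1)(1+\theta)+1+\theta-\theta^2\Big),$$
where we used $m(1-\theta)=1$. The tail jobs contribute at least
$$m\theta L\Big(\tau_k+\frac{\theta L}2\Big)\ge(1-\eta)\frac{mL^2}2\Big(2k\theta(1+\theta)+\theta^2\Big).$$
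The brackets on the right, summed over all stages and the tail, give
$$(1+\theta)k^2+2k\theta+k\theta^2+\theta^2=(k+\theta)^2+\theta k(k+\theta)=\rho(m,k)(k+\theta)^2 .$$
Hence $\sum_jC_j\ge(1-\eta)\rho(m,k)\,mT^2/2$. ∎

To turn Lemma 5 into a gap, consider any schedule on $m$ machines with makespan $M$. Its sum of completion times is at most $mM(M+1)/2$. Since $1+1/\eta\le\eta T$, for both objectives
$$M\le(1+\eta m)T+1/\eta\quad\Longrightarrow\quad\text{the objective value is at most }(1+2\eta m)^2U.\tag{2}$$
Given $0<\varepsilon<1$, we choose $\eta$ so small that
$$(\alpha-\varepsilon)(1+2\eta m)^2<(1-\eta)\alpha.\tag{3}$$
On $I(K)$, an $(\alpha-\varepsilon)$-approximation then returns a value below $(1-\eta)\alpha U$ if $K$ is $\eta$-light. It cannot do so if $K$ is $\eta$-heavy. It therefore distinguishes the two cases.

**Theorem 6.** *Fix $m\ge2$, $k\ge1$ and $\varepsilon>0$. Consider $Pm|\textit{and+or-prec},p_j=1|\gamma$ with an acyclic precedence graph and at most $k$ and-successors. It is NP-hard to approximate $C_{\max}$ within $2-1/m-\varepsilon$, and it is NP-hard to approximate $\sum_jC_j$ within $\rho(m,k)-\varepsilon$.*

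*Proof.* We use a theorem of Dinur, Guruswami, Khot and Regev [4]. For all $s\ge3$ and $\zeta>0$, it is NP-hard to distinguish the following two kinds of $s$-uniform hypergraphs $(V,E)$:

- some vertex cover has size at most $(\frac1{s-1}+\zeta)|V|$;
- every vertex cover has size at least $(1-\zeta)|V|$.

Their construction uses vertex weights, which are removed by duplicating vertices, as noted in [4].

Choose $\eta$ according to (3), and then $s$ and $\zeta$ with $\frac1{s-1}+\zeta\le\eta$. Let $K$ have the inputs $V$, an *or*-gate for each hyperedge, and the conjunction of these gates as its output. The sets that open $K$ are exactly the vertex covers. So $K$ is $\eta$-light in the first case and $\eta$-heavy in the second. Only the $k$ copies of the output gate can be *and*-successors of $I(K)$. ∎

## 4 Parameterization by the number of *or*-successors

Let $k^{or}$ be the number of *or*-successors of an *and+or*-instance. Choosing one predecessor for each of them, as in [2], reduces the instance to at most $n^{k^{or}}$ classical ones. On two machines, the problem is thus polynomial for constant $k^{or}$. We show that FPT time does not suffice to improve on the ratio $2-1/m$.

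A *2-CSP* has $s$ variables, a domain $\Sigma$, and constraints that list the allowed pairs of values for two distinct variables. A *label* is a variable together with a value. A set of labels is *covering* if, for every constraint, it contains both labels of some allowed pair.

We use the following result of Liu, Chen, Li, Lin and Zheng [15], which was conjectured by Guruswami, Ren and Sandeep [9]. *Unless FPT = W[1], for no constant $R>1$ is there an FPT algorithm with parameter $s$ that distinguishes satisfiable 2-CSPs from those in which every covering set has more than $Rs$ labels.*

**Theorem 7.** *Assume FPT ≠ W[1], and fix $m\ge2$, $\varepsilon>0$ and $\gamma\in\{C_{\max},\sum_jC_j\}$. No algorithm with running time $f(k^{or})\,|I|^{O(1)}$, where $f$ is computable, approximates $Pm|\textit{and+or-prec},p_j=1|\gamma$ within $2-1/m-\varepsilon$. This holds even for acyclic precedence graphs.*

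*Proof.* Choose the number $k$ of stages so that $\alpha\ge2-1/m-\varepsilon/2$. Choose $\eta$ so that (3) holds with $\varepsilon/2$ in place of $\varepsilon$, and let $R=2/\eta^2$.

Given a 2-CSP, intersect all constraints on the same pair of variables. This preserves satisfiability and creates no new covering sets. At most $s^2$ constraints remain. We may assume that there is at least one, and that each has an allowed pair.

A heavy lock must need almost all of its inputs. We achieve this by standard pairwise independent hashing. Let $p$ be the least prime with $p\ge\max\{s|\Sigma|,s/\eta\}$, and identify the labels with distinct elements of $\mathbb F_p$. Put $h:=\lfloor\eta p/s\rfloor\ge\eta p/(2s)$ and $V:=\mathbb F_p^2$. For a label $u$, let
$$V_u:=\{(a,b)\in V: au+b\in\{0,\dots,h-1\}\}.$$
A uniformly random element of $V$ lies in $V_u$ with probability $h/p$. These events are pairwise independent for different labels.

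The lock $K$ has the inputs $V$. For each allowed pair $(u,u')$ of each constraint, it has an *and*-gate over $V_u\cup V_{u'}$. For each constraint, it has an *or*-gate over the gates of its allowed pairs. The output is the conjunction of the *or*-gates. Thus $X$ opens $K$ if and only if $A(X):=\{u:V_u\subseteq X\}$ is covering.

Suppose the 2-CSP is satisfiable. Then the union of the sets $V_u$ over the $s$ labels of a solution opens $K$. It has at most $shp\le\eta p^2$ elements, so $K$ is $\eta$-light.

Suppose instead that every covering set has more than $Rs$ labels, and let $X$ open $K$. For a uniformly random $v\in V$, let $Z$ count the labels $u\in A(X)$ with $v\in V_u$. Its mean is
$$\mu=|A(X)|\,h/p\ge R\eta/2=1/\eta,$$
and its variance is at most $\mu$. By Chebyshev's inequality,
$$\Pr[v\notin X]\le\Pr[Z=0]\le1/\mu\le\eta.$$
So $K$ is $\eta$-heavy.

The instance $I(K)$ has polynomial size and at most $ks^2$ *or*-successors. An algorithm as in the statement would therefore distinguish the two cases in FPT time. ∎

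## 5 Restricting the types of constraints

We now restrict the form of the constraints instead of their number. Let $\Gamma$ be a finite set of nonconstant monotone Boolean functions. In $Pm|\Gamma,p_j=1|\gamma$, every nontrivial constraint $\psi_j$ applies a member of $\Gamma$ to the variables of distinct jobs other than $j$. Instances must be feasible, but their precedence graphs may contain cycles. We call a function a disjunction (conjunction) if it is the disjunction (conjunction) of some of its arguments.

The problem $Pm|\textit{prec},p_j=1|C_{\max}$ is solvable in polynomial time for $m=2$ [3] and for every fixed $m\ge3$ [12, Theorem 1.1]. To cover the second objective, we use a familiar property of non-full slots; compare Dolev and Warmuth [5].

**Lemma 8.** *For fixed $m$, the problem $Pm|\textit{prec},p_j=1|\sum_jC_j$ can be solved in polynomial time using an oracle for $Pm|\textit{prec},p_j=1|C_{\max}$.*

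*Proof.* For $Z\subseteq J$, let $Z^+$ be the set of jobs reachable from $Z$ by a path with at least one arc. Consider the set $J$ and all sets $Z^+$ with $1\le|Z|<m$. There are polynomially many, and each is closed under taking successors. For each such set $R$, in order of increasing size, we compute an optimal schedule of the subinstance on $R$.

Call a schedule *dense* if all slots up to its end are full. This includes the empty schedule. The oracle finds a dense schedule of a given set if there is one, and all dense schedules of the set have the same cost. We take the best existing candidate of the following two kinds:

- a dense schedule of $R$;
- for $Z\subseteq R$ with $1\le|Z|<m$ and $Z\cap Z^+=\emptyset$: a dense schedule of $R\setminus(Z\cup Z^+)$, then $Z$ in one slot, then the stored schedule of $Z^+$.

All candidates are feasible. An optimal schedule of $R$ has no empty slot before its end. If it is not dense, let $Z$ be the set of jobs in its first non-full slot. All jobs of $Z^+$ come later. No other job comes later, because the earliest such job would have all its predecessors before this slot and could be moved into it. Hence some candidate is optimal. ∎

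**Theorem 9.** *Fix $m\ge2$, $\gamma\in\{C_{\max},\sum_jC_j\}$ and a set $\Gamma$ as above.*

1. *If all members of $\Gamma$ are disjunctions, or all are conjunctions, then $Pm|\Gamma,p_j=1|\gamma$ is solvable in polynomial time.*
2. *Otherwise it has a polynomial-time $(2-1/m)$-approximation, and approximating it within $2-1/m-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*Proof.* The algorithms are given by Theorem 3, and by [3, 12] together with Lemma 8. It remains to prove hardness.

We recall a standard property of monotone functions. Let $f\in\Gamma$ not be a disjunction. Then some inclusion-minimal set $S$ of arguments that makes $f$ true has at least two elements. Keep two of them as variables $x,x'$, set the rest of $S$ to 1, and set all other arguments to 0. The resulting function is $x\wedge x'$. Setting also $x'=1$ gives $x$. Dually, a function $g\in\Gamma$ that is not a conjunction yields $x\vee x'$. Possibly $f=g$. Let $a$ be the larger of the two arities.

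Choose $k$ and $\eta$ as in the proof of Theorem 7, with $1/\eta\ge2a+1$ in addition. For this $\eta$, take the lock $K$ from the proof of Theorem 6. Replace its gates by trees of gates of fan-in at most two, which does not change the sets that open it. Every nontrivial constraint of $I(K)$ now has the form $x$, $x\wedge x'$ or $x\vee x'$.

We simulate the constants by jobs. Add unconstrained jobs $y_1,\dots,y_a$, and add jobs $z_0,\dots,z_a$ with constraint $x_\omega$. Express every nontrivial constraint, including those of the $z$-jobs, by $f$ or $g$ with constants. Then replace the ones by distinct $y$-jobs, and the zeros by distinct $z$-jobs other than the job itself. This gives an instance $I'$ of $Pm|\Gamma,p_j=1|\gamma$.

A feasible schedule of $I(K)$ becomes feasible for $I'$ if we put the $y$-jobs before it and the $z$-jobs after it. In particular, $I'$ is feasible. This adds at most $2a+1\le1/\eta$ slots. If $K$ is $\eta$-light, Lemma 5 and (2) therefore give
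$$OPT(I')\le(1+2\eta m)^2U.$$

Conversely, take a feasible schedule of $I'$ and a $z$-job that completes first. All $z$-variables are false when it starts. By monotonicity its original constraint $x_\omega$ holds, so every $z$-job completes after $\omega$. Hence all $z$-variables are false for every job $j$ of $I(K)$ with $C_j\le C_\omega$. Again by monotonicity, the original constraint of each such job holds. If $K$ is $\eta$-heavy, part 2 of Lemma 5 applies to the jobs of $I(K)$ and gives
$$OPT(I')\ge(1-\eta)\alpha U.$$

By the choice of $k$ and $\eta$, a $(2-1/m-\varepsilon)$-approximation distinguishes the two cases, and distinguishing them is NP-hard. ∎

## 6 Summary and Outlook

Assuming P ≠ NP, the best polynomial-time ratios for $m\ge2$ machines and $k\ge1$ *and*-successors are $2-1/m$ for the makespan and $\rho(m,k)$ for the sum of completion times. The upper bounds allow arbitrary monotone formulas on these $k$ jobs, whereas the lower bounds use only conjunctions. Thus the thresholds depend only on the number of such jobs. Unless FPT = W[1], parameterizing by the number of *or*-successors does not improve on $2-1/m$.

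Two features of our reductions suggest further questions. First, Theorem 9 simulates the constant 0 by a cycle in the precedence graph, while Theorems 6 and 7 need no cycles. We do not know the threshold for acyclic instances under a single mixed rule such as two-out-of-three. Second, the *and*-successors in Theorem 6 have many predecessors. Our results do not settle the question from [2] about the number of *and*-predecessors. It would be interesting to know whether that parameter admits an approximation scheme.

## References

[1] P. Brucker, J. Hurink, S. Knust. A polynomial algorithm for $P|p_j=1,r_j,\text{outtree}|\sum C_j$. *Mathematical Methods of Operations Research* 56, 2002.

[2] C. Büsing, M. Draeger, C. Mathwieser. Parameterized complexity of scheduling unit-time jobs with generalized precedence constraints. arXiv preprint, November 2025.

[3] E. G. Coffman, R. L. Graham. Optimal scheduling for two-processor systems. *Acta Informatica* 1, 1972.

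[4] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34(5), 2005. arXiv:cs/0304026.

[5] D. Dolev, M. K. Warmuth. Scheduling precedence graphs of bounded height. *Journal of Algorithms* 5(1), 1984.

[6] T. Erlebach, V. Kääb, R. H. Möhring. Scheduling AND/OR-networks on identical parallel machines. *WAOA*, 2003.

[7] D. W. Gillies, J. W.-S. Liu. Scheduling tasks with AND/OR precedence constraints. *SIAM Journal on Computing* 24(4), 1995.

[8] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9), 1966.

[9] V. Guruswami, X. Ren, S. Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. *CCC*, 2024. arXiv:2310.16344.

[10] F. Happach. Makespan minimization with OR-precedence constraints. *Journal of Scheduling* 24(3), 2021.

[11] T. C. Hu. Parallel sequencing and assembly line problems. *Operations Research* 9(6), 1961.

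[12] K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392.

[13] K. Jansen, F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

[14] B. Johannes. On the complexity of scheduling unit-time jobs with OR-precedence constraints. *Operations Research Letters* 33(6), 2005.

[15] Y. Liu, Y. Chen, S. Li, B. Lin, X. Zheng. On Average Baby PIH and its applications. *STACS*, LIPIcs 327, article 65, 2025.

[16] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6(1), 1959.

[17] OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, September 2026.

[18] O. Svensson. Hardness of precedence constrained scheduling on identical machines. *SIAM Journal on Computing* 40(5), 2011.

## A Pseudocode

```
ALG-BLOCKS
Input:  a feasible instance of P | gen-prec, p_j = 1 | γ
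Output: completion times (C_j)

compute levels, parents and the blocks B_0, ..., B_q
t := 0
for i = 0, ..., q:
    compute the height of every job in the outforest B_i
    while B_i contains an unscheduled job:
        A := the unscheduled jobs of B_i that are roots
             or whose parent is already scheduled
        t := t + 1
        set C_j := t for min(m, |A|) jobs j in A of greatest height
return (C_j)
```
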